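# Honest Oracle Inference with Categorical Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference with a categorical instrument when categories are many and small and the parameter depends nonlinearly on the first stage, as weighted local average treatment effects do. Clustering estimators achieve oracle precision by assuming that the first stage has a known, finite number of well-separated support points. I show that this assumption can be dropped. I construct a confidence interval that is valid in finite samples for every first stage and whose length adapts to the unknown number of support points, with no condition on their distances or masses. Matching lower bounds give the order of the excess over oracle length, jointly in the sample size, the number of observations per category, and the number of support points. With $K$ support points and a second stage with $2K$ derivatives, oracle length is attained as soon as the number of observations per category diverges, however slowly. With fewer derivatives there is a sharp polynomial threshold.

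## 1 Introduction

In examiner designs, the first stage is a long list of leniencies, each estimated from few cases. Wiemann (2023) proposes to regularize it by assuming that leniency takes finitely many values. His categorical instrumental variable estimator (CIV) clusters the categories. It matches an oracle that knows the clusters, provided their number is known and the number of observations per category grows at some polynomial rate.

That result leaves two questions open. The first is whether finite support is ever needed. In the linear model with constant effects, jackknife estimators reach the same asymptotic variance without it (Chao et al., 2012), as Wiemann points out. The second is whether the oracle property can be trusted. It rests on near-perfect classification, and Proposition 1 below shows that CIV loses root-$n$ consistency if one support point too many is allowed or two support points are close. The competing assumption of approximate sparsity requires no such perfect selection (Belloni et al., 2012).

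This paper answers both questions. I consider parameters built from averages of $Yf(p_Z)$, where $p_Z$ is the first stage and $f$ has $s\ge2$ bounded derivatives. Suppose there are $G$ categories with $m\le G$ observations each, so that $n=mG$. I construct an interval that is *honest*, meaning that it has correct coverage for every first stage. If the first stage happens to take $K\le\min\{m/2,\log G\}$ values, the expected length exceeds a multiple of the oracle length, arbitrarily close to one, by at most a constant times
$$
\frac1{\sqrt{nm}}+\left(\frac{G^{-1/(4K)}}{\sqrt{mK}}\right)^{s}.
$$
The interval does not use $K$, and no honest interval improves on this order. The theorems cover all larger $K$ as well.

Three conclusions follow. First, finite support matters: an unrestricted first stage needs about $n^{1/s}$ observations per category for oracle inference, whereas $m\to\infty$ suffices with $K\le s/2$ support points. Second, this gain requires neither separation nor the assumption of finite support itself. This contrasts with sparsity, to which honest intervals generally cannot adapt (Cai and Guo, 2017). Third, a researcher who does assume $K$ support points can at best replace $4K$ by $4K-2$ in the display.

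The main idea is that the data can certify finite support. For a heuristic, let $s\ge 2K$ and let $H$ be the polynomial of degree at most $2K-1$ that matches $f$ and $f'$ at points $a_1,\dots,a_K$. Then
$$
|f(p)-H(p)|\le C\prod_{k=1}^K(p-a_k)^2 . \tag{1}
$$
Polynomials in $p_z$ have unbiased estimators, formed from products of distinct observations in category $z$. One can therefore estimate both the mean of $YH(p_Z)$ and the mean of the right-hand side of (1). The latter bounds the bias for every first stage. If the first stage is supported on the $a_k$, the product and its derivative vanish on the support, so its mean is estimated with an error below the oracle standard error. No category has to be classified. Sharp rates for all $s$ and $K$ require carrying out this argument locally, at the scale $\sqrt{K/m}$.

*Related Literature.* The paper builds on three literatures. The first concerns discrete heterogeneity. Hahn and Moon (2010), Bonhomme and Manresa (2015), and Wiemann (2023) obtain oracle results with fixed, separated types. Akgun and Okui (2025) develop inference conditional on an estimated partition when separation may fail. Higher-order bias corrections such as Bonhomme et al. (2024) do not exploit discreteness.

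The second concerns mixtures. The product in (1) is classical in the method of moments (Lindsay, 1989). The rate $G^{-1/(4K-2)}$ for estimating a $K$-point mixing distribution is due to Heinrich and Kahn (2018). Wu and Yang (2020) obtain it from moment comparison inequalities proved by interpolation, including one that compares a $K$-point distribution with an arbitrary one using $2K$ moments. Lemma 1 follows their strategy and makes the dependence on $K$ sharp. Vandermeulen and Scott (2019) show that $2K$ observations per group determine a $K$-component mixture among all mixtures, and Wei and Nguyen (2022) give rates at a fixed mixture of known order. Tian et al. (2017) and Vinayak et al. (2019) give Wasserstein rates for unrestricted binomial mixtures. I take the device of matching moments within pilot bins from Han et al. (2018).

The third concerns intervals obtained by optimizing over mixing distributions that fit the data (Kline and Walters, 2021; Ignatiadis and Wager, 2022). I apply this device to a Taylor remainder. Ye (2026) treats binomial mixtures with fixed effects and bounds interval widths through polynomial approximation. Zhang and Volgushev (2026) show that nonparametric maximum likelihood attains parametric rates at a fixed finite mixing distribution. To my knowledge, earlier work neither attains oracle length honestly and uniformly over finitely supported first stages nor determines the optimal length jointly in $(G,m,K)$.

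*Outline.* Section 2 describes the setting and the interval. Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

*Notation.* $\mathbb E_n$ is the sample average, $|I|$ is the length of an interval $I$, and $\|\nu\|$ is the mass of a nonnegative measure $\nu$. I write $q_\alpha=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

## 2 The Adaptive Confidence Interval

I condition on the categories $Z_1,\dots,Z_n$. Category $z$ has $n_z$ observations.

**Assumption 1.** The pairs $(Y_i,D_i)\in[-1,1]\times[0,1]$ are independent, and identically distributed within each category.

**Assumption 2.** Every $n_z$ is at least $m$, where $m$ is an integer with $2\le m\le G\equiv n/m$.

The condition $m\le G$ selects the many-instrument regime $m\le\sqrt n$. Let $p_z=\mathrm E[D\mid Z=z]$ and $\mu_z=\mathrm E[Y\mid Z=z]$. Let $\mathcal P_\infty$ be the set of all laws satisfying Assumption 1. Let $\mathcal P_K$ be the subset on which $p_z$ takes at most $K$ values. Nothing else is restricted.

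The basic parameter is
$$
\theta=\mathbb E_n\,\mu_Zf(p_Z).
$$

**Assumption 3.** For an integer $s\ge2$, the known function $f$ belongs to the class $\mathcal F_s$ of $s$ times continuously differentiable functions on $\mathbb R$ with $|f^{(j)}|\le1$ for $0\le j\le s$.

Many causal parameters are smooth functions of finitely many such averages. The leading example is
$$
\tau(f)=\frac{\mathrm{Cov}(Y,f(p_Z))}{\mathrm{Cov}(D,f(p_Z))},
$$
with $Z$ drawn from its empirical distribution. For increasing $f$, this is a convex combination of local average treatment effects under the assumptions of Imbens and Angrist (1994), with weights chosen through $f$. Other examples are the coefficients of control function and marginal treatment effect regressions on smooth functions of $p_Z$.

Define
$$
\varphi_i=f(p_{Z_i})(Y_i-\mu_{Z_i})+\mu_{Z_i}f'(p_{Z_i})(D_i-p_{Z_i}),\qquad \Omega=\frac1n\sum_{i=1}^n\mathrm E\varphi_i^2 .
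$$
Suppose that the categories form finitely many types with common $(p_z,\mu_z)$. An oracle who knows the types would plug their sample means into $\theta$. By the delta method, this estimator has influence function $\varphi$. I therefore call $2q_\alpha\sqrt{\Omega/n}$ the *oracle length*.

Estimating the types does not reproduce the oracle uniformly, even in the linear model. Let $\hat p$ minimize $\mathbb E_n(D-g(Z))^2$ over $[0,1]$-valued functions $g$ that take at most $K$ values. The CIV estimator $\hat\tau$ uses $\hat p(Z)$ as an instrument for $D$, with an intercept.

**Proposition 1.** *Let $n_z=m$, let $G$ be divisible by four, and let $m/G\to0$. Let $p_z=1/4$ for half of the categories and $p_z=3/4$ for the rest. Let $D=p_Z+V$ and $Y=V$, where $V=\pm1/4$ with equal probability, so that the structural coefficient is zero. Then $\sqrt n\,\hat\tau\to_p\infty$ for every $K\ge3$. The same holds if half of the values $3/4$ are moved to $3/4-1/n$, so that $K=3$ is correct.*

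*Proof.* See Appendix A.6.

The proposed interval is built in three steps. It uses a small constant $\beta\in(0,\alpha/6)$. Large categories are first divided so that $m\le n_z<2m$, which changes neither $\theta$, $\Omega$, nor the number of support points.

*Step 1: Local moments.* Suppose $m\ge4s$. Split every category into two halves whose sizes differ by at most one. In each of two folds, one half is the pilot and the other is the estimation half. I suppress the fold in the notation.

Let $c_z$ be the pilot mean of $D$, rounded down to a multiple of $m^{-1/2}$. Let $w_z\le1/G$ be the size of the estimation half divided by $n$. For $0\le j\le J\equiv\lfloor m/2\rfloor-1$, let $A_{zj}$ and $B_{zj}$ be the averages of
$$
\prod_{l=1}^j(D_{i_l}-c_z)\qquad\text{and}\qquad Y_{i_0}\prod_{l=1}^j(D_{i_l}-c_z)
$$
over distinct indices in the estimation half. For each grid point $c\in[0,1]$, put
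$$
\hat A_{cj}=\sum_{z:c_z=c}w_zA_{zj},\qquad \hat B_{cj}=\sum_{z:c_z=c}w_zB_{zj},\qquad W_c=\sum_{z:c_z=c}w_z .
$$
Let $\hat T$ be the sum over both folds of $\sum_c\sum_{j<s}f^{(j)}(c)\hat B_{cj}/j!$.

*Step 2: Bounds on the remainder.* Let $f_c$ be the Taylor polynomial of $f$ at $c$ of degree $s-1$. For a collection $\nu=(\nu_c)$ of finite nonnegative measures on points $(p,u)\in[0,1]\times[-1,1]$, define
$$
R(\nu)=\sum_c\int u\,\{f(p)-f_c(p)\}\,d\nu_c,
$$
$$
Q(\nu)=\sum_c\sum_{j=0}^J\frac1{h_j}\left(\Big|\int(p-c)^jd\nu_c-\hat A_{cj}\Big|+\Big|\int u(p-c)^jd\nu_c-\hat B_{cj}\Big|\right),
$$
where $h_0=1$ and $h_j=(36j/m)^{j/2}$. The collections that fit the data are
$$
\mathcal N=\Big\{\nu:\ Q(\nu)\le\inf Q+\frac{6S}{\beta\sqrt G}\Big\},\qquad S=\Big(\sum_cW_c^{1/3}\Big)^{3/4}.
$$
Let $\mathcal R$ be the closure of $R(\mathcal N)$. It is an interval whose endpoints are values of linear programs. The two folds give $\mathcal R_1$ and $\mathcal R_2$.

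*Step 3: The interval.* Let $\hat\Omega=\mathbb E_n\hat\varphi^2$, where $\hat\varphi$ replaces $(p_z,\mu_z)$ in $\varphi$ by category sample means. With the constant $C_0(s,\alpha,\beta)$ given in Appendix A.4, set
$$
\mathrm{CI}^{\rm loc}=\hat T+\mathcal R_1+\mathcal R_2+[-1,1]\cdot\left(q_{\alpha-6\beta}\sqrt{\hat\Omega/n}+\frac{C_0}{\sqrt{nm}}\right).
$$
If $m<4s$, set $\mathrm{CI}^{\rm loc}=\mathbb R$.

Splitting is too costly when $m$ is comparable to $K$, so I also construct $\mathcal N$ without a pilot. This version uses whole categories, $c_z=0$, $w_z=n_z/n$, $h_j=2^j$, the moments $\hat A_{0j}$ for $j\le m$, and the moments $\hat B_{0j}$ for $j\le m-1$. Let $\mathrm{CI}^{\rm glob}$ be the closure of $\{\int uf(p)\,d\nu:\nu\in\mathcal N\}$, intersected with $[-1,1]$. The proposed interval is
$$
\mathrm{CI}=\mathrm{CI}^{\rm loc}\cap\mathrm{CI}^{\rm glob}.
$$

## 3 Finite Sample and Asymptotic Theory

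For $K\in\mathbb N\cup\{\infty\}$, let $\kappa=\min\{K,m,\log G\}$ and
$$
r_K=\begin{cases}(m\kappa)^{-s/2}\,G^{-s/(4K)}&\text{if }2K\le m,\\ (m\kappa)^{-s/2}&\text{if }2K>m.\end{cases}
$$
Theorem 1 is the main result. Its constant depends on neither $K$ nor the locations and masses of the support points.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\alpha\in(0,1)$ and $\epsilon>0$. There are $\beta$ and $C$, depending only on $(s,\alpha,\epsilon)$, such that:*

*(a) $\Pr(\theta\in\mathrm{CI})\ge1-\alpha$ for every $P\in\mathcal P_\infty$.*

*(b) For every $K\in\mathbb N\cup\{\infty\}$ and every $P\in\mathcal P_K$,*
$$
\mathrm E|\mathrm{CI}|\le(2q_\alpha+\epsilon)\sqrt{\Omega/n}+C\left\{(nm)^{-1/2}+r_K\right\}.
$$

*Proof.* See Appendix A.4.

Theorem 2 shows that neither term in braces can be improved.

**Theorem 2.** *Let Assumption 2 hold with $n_z=m$ for all $z$, and let $\alpha\le1/4$. There is $c>0$, depending only on $s$, such that for every $K$ each of the following holds for some $f\in\mathcal F_s$.*

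*(a) Every interval $I$ for $\theta$ with coverage $1-\alpha$ on $\mathcal P_\infty$ satisfies $\mathrm E|I|\ge c\{(nm)^{-1/2}+r_K\}$ at some $P\in\mathcal P_K$ with binary $D$ and $\Omega=0$.*

*(b) If $K\le\min\{m/2,\log G\}$, every interval $I$ for $\theta$ with coverage $1-\alpha$ merely on $\mathcal P_K$ satisfies $\mathrm E|I|\ge c(mK)^{-s/2}G^{-s/(4K-2)}$ at some $P\in\mathcal P_K$.*

*(c) Let $G$ be divisible by three. Consider the laws with binary $Y$ and $D$ that satisfy the Imbens–Angrist assumptions and $\mathrm{Cov}(D,f(p_Z))\ge c$. Every interval $I$ for $\tau(f)$ with coverage $1-\alpha$ on these laws satisfies $\mathrm E|I|\ge c\,r_K$ at one of them with at most $K+2$ support points.*

*Proof.* See Appendix A.5.

Part (b) says that assuming finite support is worth at most half a support point. Part (c) shows that the difficulty arises for a causal parameter with a strong first stage. The jump in $r_K$ at $m=2K$ is also genuine: with fewer than $2K$ observations per category, $r_K$ has the same order as $r_\infty$.

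Say that *oracle inference is attainable* along a sequence of $(G,m,K)$ if there are intervals $I$ with coverage $1-\alpha$ on $\mathcal P_\infty$ such that
$$
\sup_{f\in\mathcal F_s}\ \sup_{P\in\mathcal P_K}\left(\sqrt n\,\mathrm E|I|-2q_\alpha\sqrt\Omega\right)\le o(1).
$$

**Corollary 1.** *In the setting of Theorem 2, oracle inference is attainable if and only if $m\to\infty$ and $\sqrt n\,r_K\to0$. For fixed $K\le s/2$, the condition is $m\to\infty$. For fixed finite $K>s/2$ and $m\asymp n^\lambda$, it is*
$$
\lambda>\frac{2K-s}{s(2K-1)} .
$$
*For $K=\infty$ and $m\asymp n^\lambda$, it is $\lambda\ge1/s$.*

*Proof.* See Appendix A.6.

With three derivatives, for example, the critical exponent is $1/9$ for two types, $1/5$ for three types, and $1/3$ without a restriction.

**Corollary 2.** *Let $\theta_1,\dots,\theta_d$ be parameters of the form above, each with its own bounded outcome, function in $\mathcal F_s$, and influence function $\varphi^{(l)}$. Let $g:\mathbb R^d\to\mathbb R$ have bounded first and second derivatives. There is an interval for $g(\theta_1,\dots,\theta_d)$ that satisfies Theorem 1 with $\varphi=\sum_l\partial_lg(\theta_1,\dots,\theta_d)\varphi^{(l)}$ and with constants that also depend on $g$.*

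*Proof.* See Appendix A.6.

This covers $\tau(f)$ on any set of laws where its denominator is bounded away from zero, because $\tau(f)$ agrees there with such a function $g$ of five averages.

## 4 Conclusion

Finite support of a categorical first stage lowers the number of observations per category needed for oracle inference, by an amount determined here. The gain is available without classifying categories and without risking coverage when the restriction fails.

The results have limits. They concern bounded data, a scalar first stage, and no continuous controls. The lower bounds are worst cases over $\mathcal F_s$, and particular functions such as polynomials are easier. The constants in the interval are conservative, and I have not studied its numerical performance.

## A Proofs

The proof of Theorem 1 has four steps. Lemma 1 compares two measures with similar moments. Lemmas 2 and 3 control sampling error. Lemma 4 bounds the widths produced by the linear programs. Appendix A.4 combines these results. The remaining statements are proved afterwards.

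**Notation.** The constant $C$ may change between lines. It depends only on $s$ in Lemmas 1–3, and on $(s,\alpha,\beta)$ in Appendices A.3 and A.4. In each fold, and in the version without a pilot, $\Pi_c$ is the measure that puts mass $w_z$ at $(p_z,\mu_z)$ for every $z$ with $c_z=c$. Write $\Pi=(\Pi_c)$ and $d_z=p_z-c_z$. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

### A.1 Moment Comparison

**Lemma 1.** *Let $k\ge1$. Let $\nu$ and $\pi$ be finite nonnegative measures on points $(\xi,u)$, with $\xi$ in the closed unit disc of $\mathbb R^2$ and $|u|\le1$. Suppose that*
$$
\Big|\int\xi^\gamma d(\nu-\pi)\Big|\le\delta\ \text{ for }|\gamma|\le2k,\qquad \Big|\int u\,\xi^\gamma d(\nu-\pi)\Big|\le\delta\ \text{ for }|\gamma|\le2k-1 .
$$
*Let $F\in C^s(\mathbb R^2)$ have all partial derivatives of orders $0,\dots,s$ bounded by one. Put $\Delta=|\int uF(\xi)\,d(\nu-\pi)|$.*

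*(a) $\Delta\le Ck^{-s}\|\pi\|+C^k\delta$.*

*(b) If $\xi$ takes at most $k$ values under $\pi$, then $\Delta\le C(kt)^{-s}\|\pi\|+C^k(1+t^{2k-s})\delta$ for all $t\ge1$.*

*Proof.* Fix a real Schwartz function $\chi$ on $\mathbb R^2$ whose Fourier transform equals one near zero and is supported in $[-1,1]^2$. For $\lambda\ge1$, let $F_\lambda$ be the convolution of $F$ with $\lambda^2\chi(\lambda\,\cdot)$. All moments of $\chi$ of positive order vanish, so Taylor's theorem gives $\|F-F_\lambda\|_\infty\le C\lambda^{-s}$.

Let $M_j(H)$ be the largest sup norm among the partial derivatives of order $j$ of a function $H$. The derivatives of $F_\lambda$ up to order $s$ are bounded by $C$ and have spectrum in $[-\lambda,\lambda]^2$. By Bernstein's inequality, each further derivative multiplies the sup norm by at most $\lambda$. Hence
$$
M_j(F_\lambda)\le C(1+\lambda^{j-s})\quad\text{for all }j\ge0 .
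$$

For smooth $H$ and any point $a$,
$$
H(\xi)=H(a)+\sum_{l=1}^2(\xi-a)_lH_l(\xi),\qquad H_l(\xi)=\int_0^1\partial_lH(a+v(\xi-a))\,dv,
$$
and $M_j(H_l)\le M_{j+1}(H)/(j+1)$. Starting from $F_\lambda$, apply this identity successively at points $a_1,a_1,\dots,a_k,a_k$ of the disc. This is the interpolation of Kergin (1980). After $j$ steps there are $2^j$ remainder functions. Each is bounded by $M_j(F_\lambda)/j!$ and multiplies a product of $j$ linear factors of coefficient norm at most two.

We obtain a polynomial $\mathcal H$ of degree at most $2k-1$ and coefficient norm at most $\sum_{j<2k}4^jM_j(F_\lambda)/j!$ such that
$$
|F_\lambda-\mathcal H|\le\frac{4^kM_{2k}(F_\lambda)}{(2k)!}\,\psi,\qquad \psi(\xi)=\prod_{l=1}^k\|\xi-a_l\|^2 .
$$
The polynomial $\psi$ has degree $2k$ and coefficient norm at most $6^k$. Thus $\int\psi\,d\nu\le\int\psi\,d\pi+6^k\delta$. Also $\|\nu\|\le\|\pi\|+\delta$. Now integrate $F=(F-F_\lambda)+\mathcal H+(F_\lambda-\mathcal H)$ against $u\,d(\nu-\pi)$. Since both measures are nonnegative and $24^k\le5^{2k}$,
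$$
\Delta\le C\lambda^{-s}\|\pi\|+C\delta\sum_{j\le2k}\frac{5^j(1+\lambda^{j-s})}{j!}+C\,\frac{4^k(1+\lambda^{2k-s})}{(2k)!}\int\psi\,d\pi . \tag{2}
$$
Suppose $\lambda\le kt$ with $t\ge1$. Then $\lambda^{j-s}\le1$ for $j\le s$, and $\lambda^{j-s}\le k^jt^{2k-s}$ for $s<j\le2k$. So the middle term of (2) is at most $C^k(1+t^{2k-s})\delta$.

For (b), let the $a_l$ include the support points of $\xi$ under $\pi$, and take $\lambda=kt$. The last term of (2) vanishes.

For (a), the case $k\le2$ follows from $\Delta\le2\|\pi\|+\delta$. Otherwise take $a_l=0$, $\lambda=k/3$ and $t=1$. Then $\psi\le1$, $4^k\lambda^{2k}/(2k)!\le(e/3)^{2k}\le1$, and $4^k/(2k)!\le Ck^{-s}$. So the last term is at most $Ck^{-s}\|\pi\|$. ∎

### A.2 Sampling Error

**Lemma 2.** *Let $m\ge4s$ and $P\in\mathcal P_K$. In each fold:*

*(a) $\mathrm E\exp(md_z^2/8)\le2$.*

*(b) $\Pr(\Pi\notin\mathcal N)\le\beta$.*

*(c) $\mathrm E\,Q(\Pi)+\mathrm E\,S/\sqrt G\le C\min\{K,\sqrt m\}^{1/2}/\sqrt G$.*

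*In the version without a pilot, for any $m$, we have $S=1$, $\mathrm E\,Q(\Pi)\le6/\sqrt G$, and (b) holds.*

*Proof.* The pilot has at least $m/4$ observations. By Hoeffding's lemma, the error $X$ of its mean is sub-Gaussian with variance proxy $1/m$, so $\mathrm E\exp(mX^2/4)\le\sqrt2$. Since $d_z^2\le2/m+2X^2$ and $e^{1/4}\sqrt2\le2$, part (a) follows.

Now condition on the pilots. Then $A_{zj}$ has mean $d_z^j$ and $B_{zj}$ has mean $\mu_zd_z^j$. Suppose the estimation half has $N$ observations. Let $A^\circ_i$ be defined like $A_{zi}$, with $p_z$ in place of $c_z$. Then $A_{zj}=\sum_i\binom ji d_z^{j-i}A^\circ_i$. The $A^\circ_i$ are orthogonal, with second moments at most $4^{-i}/\binom Ni$. Using $\binom ji/\binom Ni\le(j/N)^i$ gives
$$
\mathrm E[A_{zj}^2\mid\text{pilots}]\le\big(d_z^2+j/(4N)\big)^j .
$$
The statistic $B_{zj}$ averages $Y_{i_0}$ times such a statistic on $N-1\ge m/4$ observations. So both conditional second moments are at most $v_{zj}=(d_z^2+j/m)^j$.

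Categories are independent and $w_z\le1/G$. The conditional mean absolute errors of $\hat A_{cj}$ and $\hat B_{cj}$ are therefore at most
$$
G^{-1/2}\Big(\sum_{z:c_z=c}w_zv_{zj}\Big)^{1/2}\le G^{-1/2}W_c^{1/4}\Big(\sum_{z:c_z=c}w_zv_{zj}^2\Big)^{1/4}.
$$
Summing over $c$ with Hölder's inequality yields
$$
\mathrm E[Q(\Pi)\mid\text{pilots}]\le\frac{S\,\Xi}{\sqrt G},\qquad \Xi=2\sum_{j=0}^J\frac1{h_j}\Big(\sum_zw_zv_{zj}^2\Big)^{1/4}. \tag{3}
$$
Apply $y^{2j}\le(16j/e)^{2j}e^{y/8}$ to $y=md_z^2+j$. With (a), this gives $\mathrm Ev_{zj}^2\le2(9j/m)^{2j}=2(2^{-j}h_j)^4$. Minkowski's inequality then gives $(\mathrm E\,\Xi^4)^{1/4}\le4\cdot2^{1/4}\le6$. Since $S$ is a function of the pilots, $\mathrm E[Q(\Pi)/S]\le6/\sqrt G$. Markov's inequality proves (b).

For (c), by (3) and Hölder's inequality it suffices to show that
$$
\mathrm ES^{4/3}=\sum_c\mathrm EW_c^{1/3}\le C\min\{K,\sqrt m\}^{2/3}.
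$$
There are at most $2\sqrt m$ grid points and $\sum_cW_c\le1$, so $\sum_cW_c^{1/3}\le(2\sqrt m)^{2/3}$. Next, let the support points be $a_k$, with total weights $\omega_k$ in this fold. Part (a) gives $\Pr(c_z=c)\le2\exp\{-m(p_z-c)^2/8\}$. By Jensen's inequality and subadditivity of the cube root,
$$
\sum_c\mathrm EW_c^{1/3}\le\sum_k(2\omega_k)^{1/3}\sum_ce^{-m(a_k-c)^2/24}\le CK^{2/3}.
$$

Without a pilot, each estimated moment is a weighted mean of independent variables bounded by one, with weights at most $2/G$. Hence $\mathrm E\,Q(\Pi)\le2\sum_j2^{-j}\sqrt{2/G}\le6/\sqrt G$, and (b) follows as before. ∎

Let $T$ be the sum over both folds of $\sum_zw_z\mu_zf_{c_z}(p_z)$. By construction, $\theta-T$ is the sum over both folds of $R(\Pi)$.

**Lemma 3.** *There is $C_1=C_1(s)$ such that, for $m\ge4s$,*
$$
\mathrm E(\hat T-T-\mathbb E_n\varphi)^2\le\frac{C_1}{nm},\qquad \mathrm E\big(\hat\Omega^{1/2}-\Omega^{1/2}\big)^2\le\frac{C_1}m .
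$$

*Proof.* Fix a fold and a category, and condition on the pilot. Let $B_i^\circ$ be defined like $B_{zi}$, with $p_z$ in place of $c_z$ and $Y-\mu_z$ in place of $Y$. The binomial theorem gives
$$
\sum_{j<s}\frac{f^{(j)}(c_z)}{j!}B_{zj}=\sum_{i<s}\frac{f_{c_z}^{(i)}(p_z)}{i!}\,(\mu_zA_i^\circ+B_i^\circ).
$$
Here $A_0^\circ=1$, while $B_0^\circ$ and $A_1^\circ$ are the sample means of $Y-\mu_z$ and $D-p_z$. Every other $A^\circ_i$ or $B^\circ_i$ averages products of between two and $s$ independent centered factors. Two such products are uncorrelated unless they use the same set of observations. As $N\ge2s$, these averages have mean zero and second moment at most $4/\binom N2\le C/m^2$.

The derivatives of $f_{c_z}$ at $p_z$ are bounded by $e$. Both $|f_{c_z}-f|$ and $|f_{c_z}'-f'|$ are at most $|d_z|$ at $p_z$, and $\mathrm Ed_z^2\le C/m$ by Lemma 2(a). So the display equals
$$
\mu_zf_{c_z}(p_z)+f(p_z)B_0^\circ+\mu_zf'(p_z)A_1^\circ
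$$
plus a residual with mean zero and unconditional second moment at most $C/m^2$. Within a fold, residuals are independent across categories and $\sum_zw_z^2\le1/G$. Summing over categories and folds proves the first claim.

The function $\varphi$ is Lipschitz in $(p_z,\mu_z)$, so $\mathrm E(\hat\varphi_i-\varphi_i)^2\le C/m$. Since $|\varphi_i|\le3$,
$$
\mathrm E\big((\mathbb E_n\varphi^2)^{1/2}-\Omega^{1/2}\big)^2\le\mathrm{Var}(\mathbb E_n\varphi^2)/\Omega\le9/n
$$
when $\Omega>0$. The left side is zero when $\Omega=0$. The triangle inequality proves the second claim. ∎

### A.3 Width of the Bounds

Support points far from a grid point $c$ can carry small but non-negligible mass in $\Pi_c$. The next proof maps the line to a circle, so that all support points lie within a bounded distance of each other.

**Lemma 4.** *There is a constant $C_2\ge e$ such that the following hold for all integers $k\ge1$ and all $t\ge1$, where*
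$$
\Gamma=t^{-s}+C_2^{2k}(1+t^{2k-s})G^{-1/2}.
$$

*(a) If $m\ge10\max\{k,s\}$, then $\mathrm E|\mathcal R|\le C(mk)^{-s/2}(1+C_2^{2k}G^{-1/4})$ for every $P\in\mathcal P_\infty$.*

*(b) If in addition $P\in\mathcal P_k$, then $\mathrm E|\mathcal R|\le C(mk)^{-s/2}\,\Gamma$.*

*(c) If $m\ge2k$ and $P\in\mathcal P_k$, then $\mathrm E|\mathrm{CI}^{\rm glob}|\le Ck^{-s}\,\Gamma$.*

*Proof.* For (a) and (b), put $N=2\max\{k,s\}$, so that $2N\le J$, and put $\ell=(8N/m)^{1/2}$. Fix $\nu\in\mathcal N$ and a grid point $c$. Write
$$
x=\frac{p-c}\ell=\tan\vartheta,\qquad \xi=(\cos2\vartheta,\sin2\vartheta)=\Big(\frac{1-x^2}{1+x^2},\frac{2x}{1+x^2}\Big).
$$
Let $\tilde\nu_c$ and $\tilde\Pi_c$ be the images of $(1+x^2)^Nd\nu_c$ and $(1+x^2)^Nd\Pi_c$ under $(p,u)\mapsto(\xi,u)$. I check the inputs of Lemma 1 in turn.

*Masses.* Since $(1+x^2)^N\le\exp\{m(p-c)^2/8\}$, Lemma 2(a) gives $\mathrm E\sum_c\|\tilde\Pi_c\|\le2$.

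*Moments.* For $|\gamma|\le2k\le N$, the function $(1+x^2)^N\xi^\gamma$ is a polynomial in $x$ of degree at most $2N$ and coefficient norm at most $2^N$. For $j\le2N$ we have $h_j/\ell^j=(9j/(2N))^{j/2}\le9^N$. So the moment conditions of Lemma 1 hold with $\delta_c$ equal to $18^N$ times the contribution of $c$ to $Q(\nu)+Q(\Pi)$. Because $\inf Q\le Q(\Pi)$,
$$
\sum_c\delta_c\le18^N\Big(2Q(\Pi)+\frac{6S}{\beta\sqrt G}\Big). \tag{4}
$$

*Integrand.* Let $\rho(x)=\ell^{-s}(f-f_c)(c+\ell x)$. Taylor's theorem gives $|\rho^{(j)}(x)|\le|x|^{s-j}$ for $j\le s$. Define $g(\vartheta)=\rho(x)(1+x^2)^{-N}$ for $|\vartheta|<\pi/2$, and note that $d/d\vartheta=(1+x^2)\,d/dx$. By induction on $i\le s$, the derivative $g^{(i)}$ is a linear combination, with coefficients not depending on $N$ or $\rho$, of the terms
$$
\rho^{(j)}(x)\,(1+x^2)^{j-N}N^ax^b,\qquad 0\le b\le i-j,\quad 0\le2a\le i-j+b .
$$
Indeed, one more derivative sends $(j,a,b)$ to $(j+1,a,b)$, $(j,a+1,b+1)$, or $(j,a,b\pm1)$, and each of these preserves the constraints.

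Each term is bounded by $(\sqrt N|x|)^{s-j+b}(1+x^2)^{j-N}$, where $s-j+b\le2(s-j)$. Since $N\ge2s$, this tends to zero as $|x|\to\infty$. By Bernoulli's inequality it is also at most
$$
\frac{(1+Nx^2)^s}{(1+x^2)^{N/2}}\le\frac{(1+Nx^2)^s}{(1+Nx^2/(2s))^s}\le(2s)^s .
$$
Thus $g$ extends to a $\pi$-periodic $C^s$ function with derivatives bounded by $C$, uniformly in $N$. Let $\eta$ be a fixed smooth function supported in $[1/2,3/2]$ with $\eta(1)=1$. Then $F_c(\xi)=\eta(\|\xi\|)\,g(\arg(\xi)/2)$ has partial derivatives up to order $s$ bounded by $C$, and
$$
R(\nu)-R(\Pi)=\ell^s\sum_c\int uF_c(\xi)\,d(\tilde\nu_c-\tilde\Pi_c).
$$

Apply Lemma 1 to each $c$, sum, and use (4). The resulting bound does not depend on $\nu$, so twice the bound dominates $|\mathcal R|$. Take expectations using Lemma 2(c), and note that $\ell^s\le C(k/m)^{s/2}$.

For (a), use Lemma 1(a) and $\min\{K,\sqrt m\}^{1/2}\le G^{1/4}$. For (b), use Lemma 1(b), which applies because $\xi$ takes at most $k$ values under every $\tilde\Pi_c$. In both cases the factor $k^{s+1/2}18^NC^k$ is at most $C_2^{2k}$ for large enough $C_2$.

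For (c), apply Lemma 1(b) with $\xi=(p,0)$, $F(\xi)=f(\xi_1)$ and $\delta=4^k\{Q(\nu)+Q(\Pi)\}$. The required moments are available because $2k\le m$. Then use the last part of Lemma 2. ∎

### A.4 Proof of Theorem 1

Choose $\beta\in(0,\alpha/6)$ so that $q\equiv q_{\alpha-6\beta}\le q_\alpha+\epsilon/2$. Set
$$
C_0=(1+q)\sqrt{C_1/\beta}+6\beta^{-3/2}.
$$

*Coverage.* I first show that
$$
\Pr\Big(|\mathbb E_n\varphi|>q\sqrt{\Omega/n}+6\beta^{-3/2}/n\Big)\le\alpha-5\beta . \tag{5}
$$
Suppose $n\Omega\ge36/\beta^2$. Since $|\varphi_i|\le3$, the Berry–Esseen theorem bounds the error of the two-sided normal approximation by $6/\sqrt{n\Omega}\le\beta$, which gives (5). Suppose instead $n\Omega<36/\beta^2$. Chebyshev's inequality then bounds the probability by $\beta\le\alpha-5\beta$.

By Lemma 3, each of the bounds
$$
|\hat T-T-\mathbb E_n\varphi|\le\sqrt{C_1/(\beta nm)},\qquad|\hat\Omega^{1/2}-\Omega^{1/2}|\le\sqrt{C_1/(\beta m)}
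$$
fails with probability at most $\beta$. By Lemma 2, the probability that $\Pi\notin\mathcal N$ in any of the three programs is at most $3\beta$. Outside these events and the event in (5), $\theta\in\mathrm{CI}$. The probabilities sum to at most $\alpha$. When $m<4s$, only the program without a pilot is involved.

*Length.* For $m\ge4s$, Lemma 3 gives
$$
\mathrm E|\mathrm{CI}^{\rm loc}|\le2q\sqrt{\Omega/n}+C(nm)^{-1/2}+\mathrm E|\mathcal R_1|+\mathrm E|\mathcal R_2| .
$$
It therefore suffices to bound either $\mathrm E|\mathcal R|$ or $\mathrm E|\mathrm{CI}^{\rm glob}|$ by $C\{(nm)^{-1/2}+r_K\}$. Let $k^*=\log G/(8\log C_2)$.

First suppose that $K\le k^*$ and $2K\le m$, so that $\kappa=K$. Take $k=K$ and $t=G^{1/(4K)}/C_2\ge1$. Then $\Gamma=2t^{-s}+t^{-2K}$. The term $t^{-2K}$ is at most $t^{-s}$ if $2K\ge s$, and at most $C_2^sG^{-1/2}$ otherwise. Since $s\ge2$,
$$
(mK)^{-s/2}\,\Gamma\le C\{r_K+(nm)^{-1/2}\}.
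$$
If $m\ge10\max\{K,s\}$, apply Lemma 4(b). Otherwise $m\le10sK$, so $K^{-s}\le C(mK)^{-s/2}$ and Lemma 4(c) applies.

Next suppose that $K>k^*$ or $2K>m$. Since $G^{-s/(4K)}\ge C_2^{-2s}$ for $K>k^*$, we have
$$
(m\min\{m,\log G\})^{-s/2}\le Cr_K .
$$
Let $k=\lfloor\min\{m/10,k^*\}\rfloor$. If $k\ge s$, then $C_2^{2k}\le G^{1/4}$ and Lemma 4(a) gives $\mathrm E|\mathcal R|\le C(mk)^{-s/2}\le Cr_K$. If $k<s$, then $m$ or $G$ is bounded by a constant. In either case $m$ is bounded, because $m\le G$. Hence $|\mathrm{CI}^{\rm glob}|\le2\le Cr_K$. ∎

### A.5 Proof of Theorem 2

The proof uses the standard method of two priors with matching moments. In this section $c>0$ is a constant that depends only on $s$.

*The priors.* Fix an integer $L\ge1$. Set $b^2=10^{-3}LG^{-1/L}/m$ if $L\le m$, and $b=1/4$ if $L>m$. Thus $b\le1/4$. Give the points $x_j=b(2j-L)/L$, for $0\le j\le L$, the masses $2^{1-L}\binom Lj$. Let $\Lambda_0$ and $\Lambda_1$ be the restrictions to odd and even $j$. Both are probability measures. Their moments of order below $L$ agree, because an $L$th difference annihilates polynomials of lower degree.

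Let $\bar P_i$ be the law of $m$ Bernoulli$(1/2+x)$ draws with a common $x\sim\Lambda_i$. I claim that
$$
\mathrm{TV}(\bar P_0^{\otimes G},\bar P_1^{\otimes G})\le1/4 . \tag{6}
$$
Code the draws as $\varepsilon\in\{-1,1\}^m$. The density of $\bar P_i$ relative to the uniform law is $g_i(\varepsilon)=\int\prod_l(1+2x\varepsilon_l)\,d\Lambda_i$. If $L>m$, then $g_0=g_1$. Otherwise, orthonormality of the products of the $\varepsilon_l$ gives
$$
\int(g_0-g_1)^2\le4\sum_{j\ge L}\binom mj(4b^2)^j\le4e^{4mb^2}\Big(\frac{4emb^2}L\Big)^L .
$$
The measure $\Lambda_0+\Lambda_1$ is symmetric. Pairing $x$ with $-x$ and using the inequality of arithmetic and geometric means gives $g_0+g_1\ge2(1-4b^2)^{m/2}\ge2e^{-4mb^2}$. Therefore
$$
\int(\sqrt{g_0}-\sqrt{g_1})^2\le\int\frac{(g_0-g_1)^2}{g_0+g_1}\le\frac{2\,(0.004\,e^{1.008})^L}G\le\frac1{16G}.
$$
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. This proves (6).

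*The function.* Let $\omega=\pi L/(2b)\ge1$ and
$$
f(p)=\omega^{-s}\cos\{\omega(p-1/2+b)\}.
$$
Then $f\in\mathcal F_s$. At $p=1/2+x_j$ it equals $(-1)^j\omega^{-s}$ and has derivative zero.

Let $Y\equiv1$, let $D$ be binary, and draw the values $p_z-1/2$ independently from $\Lambda_i$. Every realization has $\Omega=0$. It has $\theta=-\omega^{-s}$ if $i=0$ and $\theta=\omega^{-s}$ if $i=1$. Suppose $I$ has coverage $1-\alpha$ at all these laws. By (6), it contains both values with probability at least $1-2\alpha-1/4\ge1/4$ under the prior $i=0$. So at some realization of that prior,
$$
\mathrm E|I|\ge\omega^{-s}/2,\qquad\text{where}\quad \omega^{-s}\ge\begin{cases}c\,(mL)^{-s/2}G^{-s/(2L)}&\text{if }L\le m,\\ c\,L^{-s}&\text{if }L>m.\end{cases} \tag{7}
$$

*Part (a).* Take $L=2K'$ with $K'=\min\{K,\lceil\log G\rceil,\lfloor m/2\rfloor+1\}$. Then $\Lambda_0$ has $K'\le K$ atoms, and $K'\le3\kappa$. If $L\le m$, then either $K'=K$ or $G^{-s/(2L)}\ge e^{-s/4}$. If $L>m$, then $L^2\le12m\kappa$. In all cases (7) gives $\omega^{-s}\ge c\,r_K$.

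For the other term, take $L=2$ and $f(p)=\cos(p-1/2)$. Under $\Lambda_0$ the first stage is constant, $\Omega=0$, and $\theta=1$. Under $\Lambda_1$, $\theta=\cos b\le1-b^2/3$. The same argument gives $\mathrm E|I|\ge cb^2\ge c(nm)^{-1/2}$. Use whichever construction gives the larger bound.

*Part (b).* Take $L=2K-1$ in (7). Both priors then have $K$ atoms, so coverage is needed only on $\mathcal P_K$.

*Part (c).* Take $L=2K'$ as in part (a). Let $V$ be uniform on $[0,1]$ and $D=\mathbb 1\{V\le p_Z\}$. Let the potential outcomes be $Y(0)=0$ and $Y(1)=\mathbb 1\{V\le1/4\}$. The Imbens–Angrist assumptions hold. Give one third of the categories $p_z=1/8$ and one third $p_z=7/8$. Give the middle third $p_z=(1+x_z)/2$, with $x_z$ drawn independently from $\Lambda_i$.

An observation $(Y,D)$ from a middle category can be generated as follows. It is $(1,1)$ with probability $1/4$ and $(0,0)$ with probability $1/4$. Otherwise it is $(0,B)$, with $B$ a Bernoulli$(1/2+x_z)$ draw. Hence (6) also bounds the distance between the two laws of the data.

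Fix smooth compactly supported functions $\zeta$ and $\eta$. Let $\zeta$ vanish on $[1/4,3/4]$, with $\zeta(1/8)=-1$ and $\zeta(7/8)=1$. Let $\eta$ equal one on $[3/8,5/8]$ and vanish outside $[1/4,3/4]$. Define
$$
f(p)=\zeta(p)+\omega^{-s}\eta(p)\cos\{\omega(2p-1+b)\}.
$$
A multiple of $f$ that depends only on $s$ lies in $\mathcal F_s$, and rescaling does not change $\tau(f)$.

On the middle categories, $f$ equals $\sigma=-\omega^{-s}$ if $i=0$ and $\sigma=\omega^{-s}$ if $i=1$. Let $\bar x\in[-1/4,1/4]$ be the mean of the $x_z$. Direct calculation gives
$$
\mathrm{Cov}(Y,f)=\frac{3+\sigma}{72},\qquad \mathrm{Cov}(D,f)=\frac14+\frac{\sigma\bar x}9\ge\frac15,\qquad \tau(f)-\frac16=\frac{\sigma(6-8\bar x)}{6(18+8\sigma\bar x)} .
$$
So $\tau(f)\le1/6-\omega^{-s}/30$ under one prior and $\tau(f)\ge1/6+\omega^{-s}/30$ under the other. The argument for (7) gives $\mathrm E|I|\ge\omega^{-s}/60\ge c\,r_K$ at a realization of the prior $i=0$. That realization has at most $K+2$ support points. ∎

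### A.6 Proofs of the Corollaries and Proposition 1

*Proof of Corollary 1.* Suppose $m\to\infty$ and $\sqrt n\,r_K\to0$. Since $\Omega\le9$, Theorem 1 bounds the supremum in the definition of attainability by $3\epsilon+o(1)$ for each $\epsilon$. Letting $\epsilon\to0$ slowly enough proves sufficiency. Necessity follows from Theorem 2(a).

For fixed $K$ and $m\to\infty$, we have $nr_K^2\asymp G^{1-s/(2K)}m^{1-s}$. For $K=\infty$ and $m\asymp n^\lambda$ with $\lambda>0$, we have $nr_K^2\asymp n^{1-\lambda s}(\log n)^{-s}$. The special cases follow. ∎

*Proof of Corollary 2.* Run the construction for each $l$, and write $\theta=(\theta_1,\dots,\theta_d)$. Let $\hat\theta_l$ be the midpoint of the $l$th local interval. Let $H$ be the sum over $l$ of $|\mathcal R_1|+|\mathcal R_2|$. When $\Pi\in\mathcal N$ in every program,
$$
|\hat\theta_l-\theta_l-\mathbb E_n\varphi^{(l)}|\le|\hat T_l-T_l-\mathbb E_n\varphi^{(l)}|+H .
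$$
Also $\mathrm E(\mathbb E_n\varphi^{(l)})^2\le9/n$. Taylor's theorem, Markov's inequality, and Lemmas 2 and 3 then give
$$
|g(\hat\theta)-g(\theta)-\mathbb E_n\varphi|\le C\{H+(nm)^{-1/2}\}
$$
outside an event of probability at most $5d\beta$.

To form $\hat\varphi$, evaluate $\nabla g$ at the estimate of $\theta$ that plugs in category sample means. That estimate has mean squared error at most $C/m$, so $\mathrm E(\hat\varphi_i-\varphi_i)^2\le C/m$. Since $\varphi$ is bounded, the second claim of Lemma 3 and the bound (5) continue to hold with other constants.

For small enough $\beta$, define the local interval to have center $g(\hat\theta)$ and half-width
$$
(q_\alpha+\epsilon/2)\sqrt{\hat\Omega/n}+C\{H+(nm)^{-1/2}\}.
$$
Define the global interval as the image under $g$ of the product of the $d$ global intervals. Their intersection has coverage $1-\alpha$. Because $g$ is Lipschitz, the length calculation in Appendix A.4 applies unchanged. ∎

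*Proof of Proposition 1.* Let $\bar V_z$ be the category mean of $V$ and $\eta=\mathrm E|\bar V_z|$. Khintchine's inequality gives $1/(32m)\le\eta^2\le1/(16m)$. Define
$$
\tilde p(z)=p_z+\eta\,\mathrm{sign}(\bar V_z)\,\mathbb 1\{p_z=1/4\},
$$
with $\mathrm{sign}(0)=1$. This function takes at most three values, all in $[0,1]$. Optimality of $\hat p$ and Chebyshev's inequality give
$$
\begin{aligned}
2\,\mathbb E_n(\hat p(Z)-p_Z)V&\ge\mathbb E_nV^2-\mathbb E_n(D-\hat p(Z))^2\\
&\ge\mathbb E_nV^2-\mathbb E_n(D-\tilde p(Z))^2=\frac{\eta^2}2(1+o_p(1)).
\end{aligned}
$$
Both $\mathbb E_np_ZV$ and $\mathbb E_nV$ are $O_p(n^{-1/2})$, which is $o_p(1/m)$. So the sample covariance of $Y$ and $\hat p(Z)$ is at least $(1+o_p(1))/(128m)$.

The values of $\hat p$ are group means of $D$. Hence the sample covariance of $D$ and $\hat p(Z)$ equals the sample variance of $\hat p(Z)$. This is at most $1/4$, and it is positive whenever the numerator is. Therefore
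$$
\sqrt n\,\hat\tau\ge(1+o_p(1))\sqrt{G/m}\,/32\to_p\infty .
$$
For the second design, let $p_z$ denote the unmoved values. Then $D-p_Z=V+O(1/n)$, which changes the terms above by $O(1/n)=o(1/m)$. ∎
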